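# An Almost-Everywhere Chain Rule for All Lipschitz Maps and a Randomized Two-Sweep Algorithm for the Clarke Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsmooth Newton-type methods for complementarity problems need one generalized Jacobian of a composite map, but multiplying generalized Jacobians of the factors need not give one. In this paper, we first prove that every locally Lipschitz map has a Borel selection of its Clarke Jacobian for which the classical chain rule holds almost everywhere, with every locally Lipschitz inner map. The selection is obtained by averaging the Jacobian over dyadic scales. We then consider compositions of locally Lipschitz, directionally differentiable maps. At any prescribed point, one forward sweep in a random direction selects local matrices whose chain rule product lies in the Clarke Jacobian with probability one. For lexicographically smooth factors these matrices are given by finite formulas, and in exact arithmetic the overhead of a vector–Jacobian product does not depend on the number of variables. If each factor is continuously differentiable, convex or definable, the product lies in the B-differential. Finally, examples show the limits of the results, and we apply the algorithm to complementarity problems and spectral functions.

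## 1. Introduction

### 1.1. Background and Motivation

The mixed complementarity problem (MCP) for a map $F$ on a box $[l,u]\subset\mathbb R^n$ can be written with the componentwise median as

$$H(x):=x-\operatorname{mid}(l,u,x-F(x))=0. \tag{1}$$

A nonsmooth Levenberg–Marquardt (LM) method computes its step $p_k$ from

$$(V_k^TV_k+\lambda_kI)p_k=-V_k^TH(x_k),\qquad V_k\in\partial_BH(x_k). \tag{2}$$

Thus every iteration begins with the calculation of a generalized Jacobian. Song and Gao [1] carry it out for smooth functions of finite maxima of smooth functions, using subdifferential regularity. They regard this hypothesis as restrictive and leave the calculation for other functions as an open topic.

There are two obstacles. First, an inner map $h$ may send a set of positive measure into the set where the outer map $g$ is not differentiable. The formula $J(g\circ h)=Jg(h)Jh$ is then meaningless on that set. Second, at a prescribed point, the matrices chosen for different factors must be compatible. We remove the first obstacle for all locally Lipschitz maps, and the second for all locally Lipschitz, directionally differentiable maps.

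### 1.2. Related Work and Challenge

Ambrosio and Dal Maso [2] obtained a general chain rule by differentiating $g$ along the affine space $h(x)+\operatorname{range}Jh(x)$. Alberti and Marchese [3] differentiate along subspaces determined by a measure. In both cases the derivative of $g$ depends on information from outside $g$, so it cannot be tabulated for use in a reverse sweep. Leoni and Morini [4] determined when the ordinary derivative suffices. Bolte and Pauwels [5] showed that every Clarke Jacobian can be used when $g$ is *path differentiable*. That class contains the convex and the definable Lipschitz maps, but not even all lexicographically smooth ones (Problem 2 below).

At a prescribed point, Nesterov's lexicographic derivative [6] obeys an exact chain rule. Khan and Barton [7, 8] and Griewank [9] developed algorithms from this idea, with a worst-case cost proportional to $n$ function evaluations. For smooth scalar functions, a constant number suffices [10]. The lack of a comparable nonsmooth reverse mode is discussed in [11, 12]. The cheap conservative gradients of [12] need not be Clarke gradients.

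The closest work is that of Kakade and Lee [13]. They compute a Clarke gradient with constant overhead from one random direction, for piecewise polynomial elementary functions whose branch tests satisfy a constraint qualification. They conjecture an extension to linear algebra routines such as the singular value decomposition.

Our results are as follows.

(i) Every locally Lipschitz map $g$ has one Borel selection of its Clarke Jacobian that satisfies the chain rule almost everywhere for all locally Lipschitz inner maps (Theorem 1). We know of no earlier construction of such a selection.

(ii) For locally Lipschitz, directionally differentiable factors, one random direction yields an element of the Clarke Jacobian at any prescribed point, with probability one. For a fixed finite library of lexicographically smooth factors whose derivative rules have bounded cost, the overhead is constant (Theorem 2).

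(iii) If each factor is continuously differentiable, convex or definable, this element lies in the B-differential (Theorem 3). This covers eigenvalues, singular values and the projection onto the semidefinite cone.

The two-sweep design of the algorithm is that of [13], which builds on [9]. Comparing averages over scales with dyadic martingales is a known device in real analysis; see, e.g., [14]. Lemma 4 uses a density argument of the kind familiar from the differentiability theory of Lipschitz functions [15]. The definable case of Lemma 5 is a special case of a theorem of Schechtman [16], and we include a short proof.

The paper is arranged as follows. Section 2 fixes the notation. Section 3 gives the algorithm and proves the three theorems. Section 4 contains the examples, and Section 5 the application.

## 2. Preliminaries

Let $g:\mathbb R^k\to\mathbb R^m$ be locally Lipschitz, and write $Jg$ for its Jacobian where it exists. The B-differential $\partial_Bg(y)$ is the set of limits of $Jg(y_j)$ with $y_j\to y$. The Clarke Jacobian is $\partial_{\rm Cl}g(y)=\operatorname{conv}\partial_Bg(y)$. It is locally bounded and has a closed graph and compact values [17]. All our statements are local, so we treat maps as defined on the whole space.

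If $g$ is directionally differentiable at $z$, put

$$G_t(e)=\frac{g(z+te)-g(z)}{t},\qquad G(e)=g'(z;e). \tag{3}$$

Then $G$ is Lipschitz and positively homogeneous, and $G_t\to G$ locally uniformly as $t\downarrow0$. Directional derivatives of locally Lipschitz maps obey the chain rule [18].

The map $g$ is *lexicographically smooth* (L-smooth) at $z$ if, for every matrix $M=[\mu_1,\dots,\mu_q]$, the maps

$$g^{(0)}=G,\qquad g^{(j)}=(g^{(j-1)})'(\mu_j;\cdot),\quad j=1,\dots,q,$$

exist. If the columns of $M$ span $\mathbb R^k$, then $g^{(q)}$ is linear and $g^{(q)}(\mu_j)=g^{(j-1)}(\mu_j)$. Its matrix is the lexicographic derivative $J_Lg(z;M)$. Compositions of L-smooth maps are L-smooth [6, 8].

*Definable* means definable in an o-minimal expansion of the real field [19]. Semialgebraic maps are examples. Definable locally Lipschitz maps are directionally differentiable. We use the existence of Thom stratifications [20]:

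**(T)** Let $\tau$ be a continuous definable function on a closed definable set $X$, and let finitely many definable subsets of $X$ be given. Then $X$ splits into finitely many definable $C^1$ submanifolds, called strata, such that each given subset is a union of strata and $\tau$ is $C^1$ of constant rank on each stratum. Moreover, if points $p_j$ of a stratum $S'$ converge to a point $p$ of a stratum $S$, then every limit of the subspaces $\ker d(\tau|_{S'})(p_j)$ contains $\ker d(\tau|_S)(p)$.

A *program* for a map $f$ on $\mathbb R^n$ is a list

$$z_i=P_i(x,y_1,\dots,y_{i-1}),\qquad y_i=g_i(z_i),\quad i=1,\dots,s,\qquad f(x)=y_s. \tag{4}$$

Here $P_i$ selects $k_i$ coordinates, and the *node* $g_i:\mathbb R^{k_i}\to\mathbb R^{m_i}$ is locally Lipschitz. Replacing each $g_i$ by a matrix $W_i$ gives a linear map. Its matrix $V[W]=V[W_1,\dots,W_s]$ is the *formal Jacobian*. A product $V[W]v$ takes one forward sweep through (4), and a product $V[W]^Tw$ takes one reverse sweep.

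Let $g_r(y)$ and $A_rg(y)$ be the means of $g$ and $Jg$ over the cube $y+[-r,r]^k$. Then $g_r$ is $C^1$ and $Jg_r=A_rg$. If $g$ is $L$-Lipschitz on the cubes involved, then

$$\|g_r-g\|\le L\sqrt k\,r,\qquad \|A_rg\|\le L,\qquad \|A_rg(y)-A_rg(y')\|\le \frac{L\sqrt k}{r}\|y-y'\|. \tag{5}$$

The last bound follows from the volume of the symmetric difference of two cubes.

The $j$th column of $A_rg(y)$ is the mean of $[g(y+w+re_j)-g(y+w-re_j)]/(2r)$ over $w\in[-r,r]^k$ with $w_j=0$. Hence $A_rg(y)$ is continuous under uniform convergence of $g$. It also follows that $A_rg(y)\to Jg(y)$ as $r\downarrow 0$ whenever $g$ is differentiable at $y$.

The next two lemmas are standard in nature.

**Lemma 1.** *Let $O$ be open, and let $K$ be a closed convex set of matrices. Suppose that locally Lipschitz maps $\Psi_j$ converge locally uniformly on $O$ to a locally Lipschitz map $\Psi$, and that $J\Psi_j\in K$ almost everywhere in $O$. Then $\partial_{\rm Cl}\Psi(e)\subset K$ for all $e\in O$.*

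*Proof.* For every cube in $O$ with center $e$ and radius $r$, we have $A_r\Psi_j(e)\in K$, and hence $A_r\Psi(e)\in K$. Letting $r\downarrow0$ gives $J\Psi(e)\in K$ at every point of differentiability in $O$. Now take limits and convex hulls. □

With the notation (3), let $\mathcal B(e)$ be the set of limits of matrices $W_j\in\partial_{\rm Cl}g(z+t_je^j)$ with $t_j\downarrow0$ and $e^j\to e$. This set is nonempty and compact.

**Lemma 2.** *If $g$ is directionally differentiable at $z$, then $\partial_{\rm Cl}G(e)\subset\operatorname{conv}\mathcal B(e)\subset\partial_{\rm Cl}g(z)$ for every $e$.*

*Proof.* The second inclusion holds because the graph of $\partial_{\rm Cl}g$ is closed. For the first, let $K$ be the closed $\eta$-neighborhood of $\operatorname{conv}\mathcal B(e)$. By compactness, $JG_t(e')=Jg(z+te')\in K$ for all small $t$ and almost all $e'$ in a fixed ball around $e$. Apply Lemma 1, and let $\eta\downarrow0$. □

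## 3. The Algorithm and Its Correctness

For a locally Lipschitz map $g$, define

$$\bar A_Ng(y)=\frac1N\sum_{j=1}^NA_{2^{-j}}g(y),\qquad \mathcal Dg(y)=\{\text{cluster points of }\bar A_Ng(y)\text{ as }N\to\infty\}. \tag{6}$$

We now give the algorithm for a program (4) and a point $x$.

**Algorithm 1.**

*Step 0.* Draw $d\in\mathbb R^n$ from a distribution with a density.

*Step 1.* For $i=1,\dots,s$, compute $z_i$ and $y_i$. With $G_i=g_i'(z_i;\cdot)$, compute
$$\dot z_i=P_i(d,\dot y_1,\dots,\dot y_{i-1}),\qquad \dot y_i=G_i(\dot z_i).$$

*Step 2.* At each node, choose $W_i$ by any applicable rule:

- (R1) take $W_i\in\mathcal DG_i(\dot z_i)$;
- (R2) if $g_i$ is L-smooth at $z_i$, take $W_i=J_Lg_i(z_i;[\dot z_i,I_{k_i}])$;
- (R3) if $g_i$ is $C^1$, or has convex components, or is definable, take any $W_i\in\partial_{\rm Cl}G_i(\dot z_i)$.

*Step 3.* Return $V=V[W_1,\dots,W_s]$ as an operator, to be applied by forward or reverse sweeps.

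*Remark 1.* Each rule uses only $g_i$, $z_i$ and $\dot z_i$. In (R2), every node completes $\dot z_i$ with its own identity matrix. The completions at different nodes are unrelated, unlike those in the vector forward mode [8].

Call a set-valued map $\mathcal F$ with nonempty values a *chain field* for $g$ if it has the following property. For every locally Lipschitz map $h$ from an open subset of a Euclidean space into $\mathbb R^k$, almost every $x$ satisfies

$$J(g\circ h)(x)=W\,Jh(x)\qquad\text{for all }W\in\mathcal F(h(x)). \tag{7}$$

This is the chain rule property of a conservative Jacobian [5], without the requirement of a closed graph. Finite unions and convex hulls of chain fields are chain fields.

**Lemma 3.** *Let $\mathcal F_i$ be a chain field for the node $g_i$ of (4), for each $i$. Then, for almost every $x$, we have $Jf(x)=V[W]$ for all choices $W_i\in\mathcal F_i(z_i(x))$.*

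*Proof.* Apply (7) to $g_i$ and the inner map $z_i(\cdot)$. Outside one null set, $Jy_i=W_iJz_i$ for every $i$ and every choice of $W_i$. This is the recursion that defines $V[W]$. □

**Theorem 1.** *Let $g:\mathbb R^k\to\mathbb R^m$ be locally Lipschitz. For every locally Lipschitz map $h$ from an open subset of $\mathbb R^n$ into $\mathbb R^k$,*

$$\lim_{N\to\infty}\bar A_Ng(h(x))\,Jh(x)=J(g\circ h)(x)\qquad\text{for almost every }x. \tag{8}$$

*Consequently, $\mathcal Dg$ is a chain field for $g$. It is contained in $\partial_{\rm Cl}g$, it equals $\{Jg(y)\}$ at every point $y$ of differentiability, and it has a Borel selection.*

*Proof.* We first treat a Lipschitz curve $\gamma:[0,1]\to\mathbb R^k$. Below, $C$ denotes constants that depend only on $k$, the Lipschitz constant of $\gamma$, and that of $g$ on a bounded set containing all the cubes used. Put

$$a_j=(A_{2^{-j}}g)\circ\gamma,\qquad b=(g\circ\gamma)',\qquad w_j=a_j\gamma'-b.$$

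Then $\|w_j\|\le C$ almost everywhere. We must show that $N^{-1}\sum_{j\le N}w_j\to0$ almost everywhere.

Let $E_q$ be the operator that averages a function over each dyadic interval of length $2^{-q}$. Fix an integer $\kappa\ge1$. For $j>\kappa$, write

$$w_j=E_{j-\kappa}w_j+(w_j-E_{j+\kappa}w_j)+D_j,\qquad D_j=E_{j+\kappa}w_j-E_{j-\kappa}w_j. \tag{9}$$

We estimate the three terms in turn.

The function $w_j$ is the derivative of the Lipschitz function $(g_{2^{-j}}-g)\circ\gamma$, which is bounded by $C2^{-j}$ according to (5). Integration over an interval of length $2^{\kappa-j}$ gives

$$\|E_{j-\kappa}w_j\|\le C2^{-\kappa}. \tag{10}$$

By (5), $a_j$ varies by at most $C2^{-\kappa}$ on an interval of length $2^{-j-\kappa}$. Therefore

$$\|w_j-E_{j+\kappa}w_j\|\le C2^{-\kappa}+C\|\gamma'-E_{j+\kappa}\gamma'\|+\|b-E_{j+\kappa}b\|. \tag{11}$$

The last two terms tend to zero almost everywhere as $j\to\infty$, by Lebesgue's differentiation theorem.

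Finally, $\|D_j\|\le C$. If $j\ge i+2\kappa$, then $D_i$ is constant on each dyadic interval of length $2^{\kappa-j}$, while $D_j$ has mean zero there. Thus $D_i$ and $D_j$ are orthogonal in $L^2$. It follows that $S_N=\sum_{\kappa<j\le N}D_j$ satisfies

$$\|S_N\|_{L^2}^2\le C\kappa N.$$

Hence $\sum_q\|S_{q^2}/q^2\|_{L^2}^2<\infty$, and $S_{q^2}/q^2\to0$ almost everywhere. For $q^2\le N<(q+1)^2$ we have $\|S_N-S_{q^2}\|\le Cq$. So $S_N/N\to0$ almost everywhere.

Combining this with (9)–(11), we obtain

$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{j=1}^Nw_j\Big\|\le C2^{-\kappa}\qquad\text{almost everywhere}.$$

Since $C$ does not depend on $\kappa$, the claim for curves follows.

Now let $h$ be as in the statement, and fix a column index $i$. Consider the points where $h$ and $g\circ h$ are differentiable but the $i$th column of (8) fails. They form a measurable set. By the case of curves, this set meets every line parallel to $e_i$ in a null set. The theorems of Fubini and Rademacher give (8).

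The sequence $\bar A_Ng(y)$ is bounded, so $\mathcal Dg(y)$ is nonempty and compact. Passing to subsequences in (8) gives (7). Since $\partial_{\rm Cl}g$ is upper semicontinuous with convex values, the distance from $A_rg(y)$ to $\partial_{\rm Cl}g(y)$ tends to zero as $r\downarrow0$. The same holds for the means $\bar A_Ng(y)$, so $\mathcal Dg(y)\subset\partial_{\rm Cl}g(y)$. At a point of differentiability, $A_rg(y)\to Jg(y)$, and the means have the same limit.

Lastly, $\mathcal Dg(y)$ meets a closed set $K$ exactly when $\liminf_N\operatorname{dist}(\bar A_Ng(y),K)=0$. This is a Borel condition on $y$. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. □

**Corollary 1.** *Let (4) be any program with locally Lipschitz nodes.*

*(i) For almost every $x$, every formal Jacobian with $W_i\in\mathcal Dg_i(z_i(x))$ equals $Jf(x)$. Moreover, $V[\bar A_Ng_1(z_1),\dots,\bar A_Ng_s(z_s)]\to Jf(x)$.*

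*(ii) Fix any $x$ and any sequence $t_j\downarrow0$. For almost every $d$, all cluster points of the formal Jacobians from (i), taken at the points $x+t_jd$, lie in $\partial_Bf(x)$.*

*Proof.* The first claim of (i) follows from Theorem 1 and Lemma 3. The second follows by passing to convergent subsequences of the bounded matrices $\bar A_Ng_i(z_i)$. For almost every $d$, no point $x+t_jd$ lies in the exceptional set of (i). This gives (ii). □

*Remark 2.* The matrix $\bar A_Ng(y)$ is the expectation of $Jg(y+2^{-j}\xi)$, where $j$ is uniform in $\{1,\dots,N\}$ and $\xi$ is uniform in $[-1,1]^k$. If such a Jacobian is sampled independently at each node, the expected formal Jacobian is the $N$th term of the sequence in Corollary 1(i).

The definition (6) involves a limit. For directionally differentiable maps there is a simpler chain field.

**Lemma 4.** *Let $G$ be locally Lipschitz and directionally differentiable everywhere. Then $e\mapsto\partial_{\rm Cl}[G'(e;\cdot)](0)$ is a chain field for $G$.*

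*Proof.* Let $h$ be locally Lipschitz, and fix $b\in\mathbb Q^k$. The continuous functions

$$\psi_t(x)=\frac{G(h(x)+tb)-G(h(x))}{t}$$

converge pointwise to $\psi(x)=G'(h(x);b)$ as $t\downarrow0$. Apply Egorov's theorem to $\sup_{0<t\le1/j}\|\psi_t-\psi\|$, which is measurable because $t$ may be restricted to the rationals. Up to a null set, the domain of $h$ is then a countable union of compact sets $E$ on which the convergence is uniform. On each such set, $\psi|_E$ is continuous.

Let $x\in E$ be a density point at which $h$ and $G\circ h$ are differentiable. For any $v$ there are points $x_t\in E$ with $x_t=x+tv+o(t)$. By the Lipschitz property,

$$\begin{aligned}
G\big(h(x)+t(b+Jh(x)v)\big)&=G(h(x_t)+tb)+o(t)\\
&=G(h(x_t))+t\psi(x)+o(t)\\
&=G(h(x))+tJ(G\circ h)(x)v+t\psi(x)+o(t).
\end{aligned}$$

Hence, for almost every $x$, the map $\Psi=G'(h(x);\cdot)$ satisfies

$$\Psi(b+Jh(x)v)=\Psi(b)+J(G\circ h)(x)v \tag{12}$$

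for all $v$ and all rational $b$. By continuity, (12) holds for all $b$. Differentiating in $v$ gives $J\Psi(b)Jh(x)=J(G\circ h)(x)$ wherever $J\Psi(b)$ exists. This identity passes to limits and convex combinations. □

The next lemma concerns the set $\mathcal B$ of Lemma 2.

**Lemma 5.** *Let $g$ be locally Lipschitz, and suppose that it is $C^1$, or has convex components, or is definable. Then, for every $z$, $\mathcal B$ is a chain field for $G=g'(z;\cdot)$.*

*Proof.* If $g$ is $C^1$, then $G$ is linear and $\mathcal B(e)=\{Jg(z)\}$.

In the convex case we may argue row by row, so let $m=1$. Since $\partial_{\rm Cl}g(z+te)=\partial_{\rm Cl}G_t(e)$, the subgradient inequality for $G_t$ passes to the limit. Thus every $W\in\mathcal B(e)$ is a subgradient of $G$ at $e$. For $W\in\mathcal B(h(x))$, the function $G\circ h-Wh$ therefore has a minimum at $x$. This gives (7) wherever $h$ and $G\circ h$ are differentiable.

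Let $g$ be definable. Put $\Gamma(t,e)=G_t(e)$ for $0<t\le1$, and $\Gamma(0,e)=G(e)$. This map is continuous and definable. It is $C^1$ on a dense open definable subset $O$ of $(0,1)\times\mathbb R^k$. Apply (T) to the graph of $\Gamma$, with $\tau=t$, compatibly with the part $\{t=0\}$ and the part over $O$.

The strata of dimension $k+1$ are open subsets of the graph over $O$. On them,

$$\ker d\tau=\{0\}\times\operatorname{graph}JG_t(e).$$

The other strata have dimension at most $k$. So, for all but finitely many $t$, their $t$-slices project to a null set of points $e$.

Fix $e$, and let $S$ be the stratum containing $p=(0,e,G(e))$. Define the closed convex set

$$K(e)=\{W:\ T_pS\subset\{0\}\times\operatorname{graph}W\}.$$

The function $\tau$ vanishes on $S$. Hence (T) shows that every limit of matrices $JG_t(e')$, taken over strata of dimension $k+1$ as $(t,e')\to(0,e)$, lies in $K(e)$. These matrices are bounded. So, given $\eta>0$, they lie within $\eta$ of $K(e)$ for all small $t$ and almost all $e'$ in a fixed ball around $e$. By Lemma 1, applied to the constant sequence $G_t$, the same holds for all elements of $\partial_{\rm Cl}G_t(e')$ on that ball. Therefore $\mathcal B(e)\subset K(e)$.

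Finally, let $h$ be locally Lipschitz, and put $\Phi=(0,h,G\circ h)$. Almost every $x$ is a point of differentiability of $\Phi$ and a density point of $\Phi^{-1}(S)$, where $S$ is the stratum containing $\Phi(x)$. At such a point the range of $J\Phi(x)$ lies in $T_{\Phi(x)}S$. Thus (7) holds for every $W\in K(h(x))$. □

We now turn to Algorithm 1 at a prescribed point $x$.

**Assumption 1.** Each node $g_i$ is locally Lipschitz and is directionally differentiable at $z_i(x)$.

**Theorem 2.** *Under Assumption 1, there is a null set of directions, depending only on the program and on $x$, outside which the following statements hold for all choices allowed in Step 2.*

*(i) The map $f'(x;\cdot)$ is differentiable at $d$, and*

$$V=J[f'(x;\cdot)](d)\in\partial_{\rm Cl}f(x). \tag{13}$$

*(ii) If every node is L-smooth at $z_i$, then $V=J_Lf(x;M)$ for every matrix $M$ of full row rank whose first column is $d$.*

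*Moreover, rule (R2) needs $k_i+1$ evaluations of iterated directional derivatives at node $i$. Suppose that the nodes come from a fixed finite library of L-smooth maps, and that these maps and derivatives are evaluated at bounded cost. Then Algorithm 1 with rule (R2), and each product $Vv$ or $V^Tw$, take $O(n+s)$ exact operations.*

*Proof.* By the chain rule for directional derivatives, $f'(x;\cdot)$ is computed by the program (4) with each $g_i$ replaced by $G_i$. Call this the *tangent program*. Its nodes do not depend on $d$, and on input $d$ their arguments are the vectors $\dot z_i$.

We check that each rule selects from a chain field for $G_i$. For (R1), this is Theorem 1. For (R3), it follows from Lemmas 2 and 5.

For (R2), use the maps $g^{(j)}$ of Section 2 with $M=[\dot z_i,I]$. Lemma 2, positive homogeneity and closedness of the graph give

$$\partial_{\rm Cl}g^{(j)}(0)\subset\partial_{\rm Cl}g^{(j-1)}(\mu_j)\subset\partial_{\rm Cl}g^{(j-1)}(0).$$

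The last map in the sequence is linear with matrix $W_i$. Hence

$$W_i\in\partial_{\rm Cl}g^{(1)}(0)=\partial_{\rm Cl}[G_i'(\dot z_i;\cdot)](0).$$

By L-smoothness, $G_i$ is directionally differentiable everywhere, so Lemma 4 applies.

At each node, take the union of the applicable chain fields. Lemma 3, applied to the tangent program, gives the equality in (13) for almost every $d$. Lemma 2, applied to $f$, gives the inclusion.

For (ii), the map $f^{(1)}=[f'(x;\cdot)]'(d;\cdot)$ is linear with matrix $V$. Further directional derivatives leave it unchanged.

For the cost, note that $\dot y_i=g^{(0)}(\dot z_i)$ and that the $j$th column of $W_i$ is $g^{(j)}(e_j)$. This accounts for $k_i+1$ evaluations. A sweep takes $O(k_im_i)$ operations at node $i$, and $k_i,m_i$ are bounded for a finite library. □

For scalar $f$, one reverse sweep thus gives a full Clarke gradient. The LM step (2) asks for an element of the smaller set $\partial_B$, which the next theorem provides.

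**Theorem 3.** *Suppose that each node is locally Lipschitz and is $C^1$, or has convex components, or is definable. Fix $x$ and a sequence $t_j\downarrow0$. For almost every $d$, $f$ is differentiable at all the points $x+t_jd$, and the output of Algorithm 1 satisfies*

$$V=\lim_{j\to\infty}Jf(x+t_jd)\in\partial_Bf(x). \tag{14}$$

*Proof.* Assumption 1 holds. By Corollary 1, for almost every $d$ and every $j$,

$$Jf(x+t_jd)=V[W_1^j,\dots,W_s^j],\qquad W_i^j\in\partial_{\rm Cl}g_i\big(z_i(x+t_jd)\big).$$

Here $z_i(x+t_jd)=z_i+t_j(\dot z_i+o(1))$. Every subsequence therefore has a further subsequence along which $W_i^j\to W_i^*\in\mathcal B_i(\dot z_i)$ for all $i$, where $\mathcal B_i$ is the map $\mathcal B$ of $g_i$ at $z_i$.

By Lemma 5, $\mathcal B_i$ is a chain field for $G_i$. Apply Lemma 3 to the tangent program. Outside a null set that does not depend on the subsequence, we get $V[W^*]=J[f'(x;\cdot)](d)$. This matrix equals $V$ by Theorem 2. Since $V[\cdot]$ is continuous, (14) follows. □

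## 4. Examples

The following three problems show which features of the results cannot be removed.

**Problem 1** (the average over scales is needed). Let $\chi(v)=\max\{0,\min\{v-1,2-v\}\}$, and put

$$g(u,v)=\sum_{j\ge1}2^{-j}\chi(2^jv)\sin(2^ju).$$

The supports of the terms have disjoint interiors, so $g$ is Lipschitz. It vanishes along $h(u)=(u,0)$. However,

$$A_rg(h(u))Jh(u)=\sum_{j\ge1}c(2^jr)\cos(2^ju),\qquad c(\rho)=\frac{\sin\rho}{2\rho^2}\int_0^\rho\chi(v)\,dv.$$

For every small $r$, some $2^jr$ lies in $[3/2,3]$, where $c$ has a positive minimum. These uniformly bounded functions thus stay away from zero in $L^2(0,2\pi)$. Hence (8) fails if $\bar A_N$ is replaced by $A_{r_N}$, whatever radii $r_N\to0$ are chosen.

**Problem 2** (the Clarke Jacobian is needed). Let $\rho$ be the $\ell_1$-distance to the closed set

$$(\mathbb R\times\{0\})\cup\{(i/j^2,\pm1/j):i\in\mathbb Z,\ j\ge1\},$$

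and put $g(u,v)=\rho(u,v)+|v|$. If $1/(j+1)<|v|\le1/j$, then $\rho(u,v)\le 3/(2j^2)\le6v^2$.

For $0<|v|<1/6$, the nearest points are therefore off the axis. Near such a point, $g$ is piecewise affine, and $\partial g/\partial u=\pm1$ on every piece. On the axis, $g=0$ and $g'((u,0);(a,b))=|b|$. Thus $g$ is L-smooth on the strip $|v|<1/6$ and is not differentiable on the axis.

Every element of $\partial_Bg(u,0)$ has first entry $\pm1$, whereas the chain rule along the axis requires first entry $0$. This has three consequences.

(i) No chain field for $g$ takes its values in $\partial_Bg$.

(ii) No chain field for $g$ has a closed graph, since it must equal $\{Jg\}$ almost everywhere. Thus $g$ is not path differentiable.

(iii) For the one-node program $f=g$, Algorithm 1 returns $(0,\pm1)$ on the axis with probability one. So Theorem 3 does not extend to all L-smooth nodes.

**Problem 3** (the null set is needed). This example is standard [13]. Let $f(x)=\max\{x_1,0\}-\max\{-x_1,0\}=x_1$ on $\mathbb R^2$, with nodes $t\mapsto\max\{t,0\}$. Take $x=0$ and $d=(0,1)$. Rule (R2) gives slope $1$ at both nonsmooth nodes, so $V=(2,0)$. Every direction with $d_1\ne0$ gives the correct value $(1,0)$.

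## 5. Application for Complementarity Problems and Spectral Functions

We list explicit choices for rule (R3). All the nodes below are Lipschitz and semialgebraic.

*Maximum and median.* Sort the pairs $(z_r,\dot z_r)$ lexicographically, breaking remaining ties arbitrarily. Take $W=e_r^T$, where $r$ is the last or the middle index, respectively. This is the Jacobian of $G$ at small perturbations of $\dot z$ that break the ties in the chosen order.

*Euclidean norm.* Take $W=z^T/\|z\|$ if $z\ne0$, and $W=\dot z^T/\|\dot z\|$ if $z=0\ne\dot z$. Otherwise take $W=0$. This covers the Fischer–Burmeister function.

*Eigenvalues.* Let $Z$ be symmetric, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. On each group of equal eigenvalues, the directional derivative along $E$ consists of the ordered eigenvalues of the compression of $E$ to that eigenspace [21]. Choose orthonormal eigenvectors $U=[u_1,u_2,\dots]$ so that each compression of $\dot Z$ is diagonal, with nonincreasing entries $\dot\lambda_i=u_i^T\dot Zu_i$. Take

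$$W(E)=(u_i^TEu_i)_i .$$

For $\varepsilon>0$, the compressions of $\dot Z-\varepsilon\sum_i i\,u_iu_i^T$ have simple eigenvalues. There $G$ is differentiable with Jacobian $W$, so $W\in\partial_BG(\dot Z)$. The singular values of a matrix $B$ are obtained from the eigenvalues of $\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$.

*Projection $\Pi$ onto the semidefinite cone.* Put $[a,b]=(a_+-b_+)/(a-b)$ for $a\ne b$. Put $[a,a]=1$ for $a>0$ and $[a,a]=0$ for $a\le0$. Let $\beta$ index the zero eigenvalues of $Z$, and let $\tilde E=U^TEU$ with $U$ as above. By [22], $U^TG(E)U$ has the block $\Pi(\tilde E_{\beta\beta})$ in position $\beta\times\beta$ and the entries $[\lambda_i,\lambda_j]\tilde E_{ij}$ elsewhere. Take

$$W(E)=U(\Omega\circ\tilde E)U^T,\qquad \Omega_{ij}=\begin{cases}[\dot\lambda_i,\dot\lambda_j],&i,j\in\beta,\\ [\lambda_i,\lambda_j],&\text{otherwise},\end{cases}$$

where $\circ$ is the entrywise product. For small $\varepsilon>0$, the $\beta\times\beta$ block of $U^T(\dot Z-\varepsilon I)U$ is nonsingular. Hence $G$ is differentiable at $\dot Z-\varepsilon I$, and its Jacobian there tends to $W$.

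Each spectral rule needs one additional diagonalization inside the eigenspaces of $Z$. Eigenvalues that remain tied after this step require no further work. If an exact eigendecomposition is counted as an available operation, this gives the extension conjectured in [13] for these Lipschitz spectral maps. It does not cover eigenvectors as outputs, since they are not Lipschitz.

**Corollary 2.** *Let $X$ be a product of closed intervals and semidefinite cones, and let $F$ be given by a program whose nodes satisfy the hypothesis of Theorem 3. Put $H(x)=x-\Pi_X(x-F(x))$, where $\Pi_X$ is the Euclidean projection. At every prescribed point $x$, Algorithm 1 returns $V\in\partial_BH(x)$ with probability one. The vector $V^TH(x)$ then takes one sweep, and each product with $V^TV+\lambda I$ takes two.*

*Proof.* A program for $H$ is obtained from that for $F$ by adding linear nodes and semialgebraic Lipschitz nodes. Apply Theorem 3. □

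For a box $X$, this $H$ is the median map (1). The corollary thus supplies the matrix required in (2), also when $F$ is nonsmooth. The composite maximum functions of [1] are a special case of Theorem 3.

## 6. Conclusions

Averaging over dyadic scales gives every locally Lipschitz map a generalized Jacobian that obeys the classical chain rule almost everywhere, for all locally Lipschitz inner maps at once. Applying this to directional derivatives yields, with probability one, an element of the Clarke Jacobian of a composition of locally Lipschitz, directionally differentiable maps at any prescribed point. Subdifferential regularity is not needed. For L-smooth nodes the procedure is finite, and its overhead does not grow with the number of variables. For smooth, convex and definable nodes, its output lies in the B-differential.

Some limitations remain. Theorem 1 comes with no rate of convergence, and rule (R1) is a limit rather than a finite procedure. Theorems 2 and 3 assume exact arithmetic and a continuously distributed direction. Their behavior under rounding errors is not addressed here.
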